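\documentclass[10pt,reqno]{article}
\usepackage{geometry,amsmath,amsthm,amssymb,times}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\renewcommand{\b}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb R}
\renewcommand{\d}{\,\mathrm d}
\newcommand{\wh}{\widehat}
\newcommand{\oPo}{\stackrel{\mathrm p}{\longrightarrow}}
\newcommand{\oDo}{\stackrel{d}{\longrightarrow}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\Large\bf Merging and Ranking the Fittest Groups:\\ Directional Errors of Closed Tests for Normal Means\\ and Censored Concordance Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Dobler and Pauly asked for a multiple test that decides which of several stochastically ordered survival groups may be merged and which differ. Such a test should also say which groups are better. Whether closed tests control errors of direction has, however, been largely open for dependent statistics, even under normality. We prove a finite-sample theorem for normal estimates whose covariance matrix is arbitrary but known up to scale. It covers every finite family of contrasts and all local tests with symmetric convex acceptance regions for the residuals: with probability at least $1-\alpha$, the fit under some accepted hypothesis contradicts none of the true signs. It follows that the closed $F$-test of all pairwise comparisons controls directional errors in every homoscedastic normal one-way layout. So does the two-sided step-down Dunnett test when the treatment groups have equal sizes or satisfy an explicit balance condition. For concordance effects of a fixed number of stochastically ordered groups, we obtain a polynomial-time algorithm for merging and ranking. Its error control is asymptotic and uniform over all survival and independent censoring distributions that obey fixed bounds on follow-up and on the size of ties. A variant treats general factorial contrasts without stochastic ordering, under a non-degeneracy condition.
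\end{abstract}

\section{Motivation and Introduction}

The analysis of a factorial survival trial rarely ends with a significant global test. Investigators want to know which subgroups can be treated alike and, among the others, which survive longer. \citet{DP} introduced nonparametric concordance effects for such trials. Their work extends the two-sample parameter of \citet{Efron} and the unweighted effects of \citet{BKPP} to censored factorial designs. In their discussion they propose a further problem: for stochastically ordered subgroups, find a multiple testing algorithm that detects significantly different collections, so that the remaining subgroups can be combined. Later work on these effects has addressed dependent censoring \citep{Emura} and regression \citep{DSS}. \citet{VSM} group survival curves by clustering and bootstrap tests for the number of groups, but do not address the error rate of statements about particular groups.

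A natural approach is to test every partition of the groups for homogeneity within its blocks \citep{CS82} and to apply the closure principle \citep{MPG}. This protects the statement that two groups \emph{differ}. It does not obviously protect the statement that the group with the larger estimate is \emph{better}, on which treatment decisions rest. Two groups whose effects differ by $O(N^{-1/2})$, with $N$ the total sample size, can be reported in the wrong order with non-vanishing probability. The closure principle does not count this as an error.

This gap is an old problem in multiple comparisons. \citet{Shaffer} proved directional error control of step-down tests for independent statistics under distributional conditions, and showed that it can fail without them. \citet{Finner} extended her result to many closed tests based on independent or conditionally independent statistics. He also treated orthogonal regression, the modified Scheff\'e method and the comparison of three means. \citet{GR} constructed other stepwise procedures for independence and some forms of dependence. \citet{WBT} describe the general question as largely open. In numerical work they found no excess of errors in standard designs, but they did find one for nearly collinear contrasts. To our knowledge, the question has not been settled for either of two basic procedures with an arbitrary number of groups: the closed $F$-test of all pairs and the two-sided step-down Dunnett test.

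The present paper makes three contributions.
\begin{itemize}
\item For normal estimates with any covariance structure, and all local tests with symmetric convex acceptance regions for the residuals, a sign may be reported as soon as the fits under all accepted hypotheses agree on it. No critical value has to be raised (Theorem~\ref{thm:main}).
\item This agreement is automatic for the closed $F$-test of all pairs in the one-way layout, with arbitrary sample sizes (Theorem~\ref{thm:F}). It is also automatic for step-down maximum tests whose inverse correlation matrix is diagonally dominant. These include the Dunnett test with equal or moderately unequal treatment groups (Theorem~\ref{thm:max} and Corollary~\ref{cor:dunnett}).
\item For a fixed number of stochastically ordered groups, we solve the merging problem with uniform asymptotic control of all errors, including those of direction (Theorem~\ref{thm:merge}). Ties and unequal censoring are allowed, within the bounds \eqref{eq:class} below. Theorem~\ref{thm:general} treats other contrasts.
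\end{itemize}

The closest earlier tool is the conditional chi-square test of linear inequalities \citep{AM20,CoxShi}. For chi-square local tests, the existence statement in Theorem~\ref{thm:main} can be deduced from its validity. Relatedly, \citet{AM21} combined likelihood ratio tests with the partitioning principle to obtain confidence intervals for the ranks of normal means with known variances. The conditional argument depends on spherical acceptance regions and does not cover maximum tests. Our proof instead stops a Brownian motion on the faces of a cone.

Section~\ref{sec:setup} describes the survival model and the estimators. Section~\ref{sec:stat} contains the finite-sample theory for normal estimates, which Section~\ref{sec:inf} transfers to concordance effects. Section~\ref{sec:dis} discusses limitations. The proofs are in the Appendix.

\section{The set-up}\label{sec:setup}

Fix $d\ge2$ and a horizon $\tau$. Consider mutually independent positive variables
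\[
T_{ik}\sim S_i,\qquad C_{ik}\sim G_i\qquad(i=1,\dots,d,\ k=1,\dots,n_i),
\]
where the survival functions $S_i$ and $G_i$ may have jumps. We observe $T_{ik}\wedge C_{ik}$ and $1\{T_{ik}\le C_{ik}\}$. As in \citet{DP}, survival times are truncated at $\tau$, so that $S_i(\tau)=0$. Put $F_i=1-S_i$, $\bar F=d^{-1}\sum_iF_i$ and $N=\sum_in_i$. For a right-continuous function $f$, let $f_-$ be its left-continuous version and $f^\pm=(f+f_-)/2$. The \emph{concordance effects} are
\[
p_i=\int S_i^\pm\d\bar F,\qquad \b p=(p_1,\dots,p_d)'.
\]
The estimator $\wh{\b p}$ replaces each $S_i$ by its Kaplan--Meier estimator $\wh S_i$, set to zero at $\tau$.

Our asymptotic statements are uniform. For a fixed $\varepsilon>0$, let $\mc M_N$ consist of all sample sizes with sum $N$ and all distributions such that
\begin{equation}\label{eq:class}
n_i/N\ge\varepsilon,\qquad S_i(\tau-)G_i(\tau-)\ge\varepsilon,\qquad \sup_{t\le\tau}P(T_{i1}=t)\le1-\varepsilon\qquad(i=1,\dots,d).
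\end{equation}
Uniformity matters here because errors of direction disappear in the limit at any fixed distribution.

Groups $i$ and $j$ are \emph{comparable} if $S_i\ge S_j$ everywhere or $S_i\le S_j$ everywhere. The groups are \emph{stochastically ordered} if all pairs are comparable. The order is unknown, and hazard rates may cross.

Let $\Lambda_i$ be the cumulative hazard function of group $i$. For bounded $\varphi,\psi$ and $t<\tau$, define
\[
A_i\varphi(t)=\varphi(t)-E\{\varphi(T_{i1})\mid T_{i1}>t\},\qquad
v_i(\varphi,\psi)=\int_{[0,\tau)}A_i\varphi\,A_i\psi\,\frac{S_i}{G_{i-}}\d\Lambda_i .
\]
With $\varphi_{ij}=1\{i=j\}\bar F^\pm+S_i^\pm/d$, define the matrices $\b V$ and $\b D$ by
\[
V_{ik}=\sum_{j=1}^d\frac N{n_j}v_j(\varphi_{ij},\varphi_{kj}),\qquad
\b D=\diag\Big(\frac N{n_i}v_i(\bar F^\pm,\bar F^\pm)\Big)_{i=1}^d .
\]
Their estimators $\wh{\b V}$ and $\wh{\b D}$ use the Kaplan--Meier and Nelson--Aalen estimators and replace $1/G_{i-}$ by $n_i\wh S_{i-}/Y_i$, where $Y_i$ is the number at risk.

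\begin{lemma}\label{lem:clt}
Take any sequence of members of $\mc M_N$ along which $\b V\to\b V_0$ and $\b D\to\b D_0$. Every sequence has such a subsequence.
\begin{itemize}
\item[a)] We have $\sqrt N(\wh{\b p}-\b p)\oDo N(\b0,\b V_0)$, $\wh{\b V}\oPo\b V_0$ and $\wh{\b D}\oPo\b D_0$. The matrix $\b D_0$ is positive definite.
\item[b)] There are random vectors $\b Z_N\oDo N(\b0,\b D_0)$ such that, for every comparable pair with $p_i-p_j\to0$,
\[
\sqrt N\{(\wh p_i-\wh p_j)-(p_i-p_j)\}=Z_{Ni}-Z_{Nj}+o_p(1).
\]
\item[c)] If $S_i\ge S_j$, then $p_i\ge p_j$, with equality only if $S_i=S_j$.
\end{itemize}
\end{lemma}

Part a) is a triangular-array version of the limit theory of \citet{DP}. Part b) explains the role of stochastic ordering. Groups that are hard to rank can be compared as if their estimates were independent, although they share the estimated benchmark $\bar F$.

Without ordering we need the full matrix $\b V$, which satisfies $\b V\b1_d=\b0$. The next lemma excludes any further singularity under a weak overlap condition.

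\begin{lemma}\label{lem:rank}
Link $i$ and $j$ if the minimum of the measures $\mathrm dF_i$ and $\mathrm dF_j$ has at least two support points. If this graph is connected, then $\b V$ has rank $d-1$.
\end{lemma}

\section{Choice of Test Statistics and Decision Rule}\label{sec:stat}

In this section we observe
\[
\b U\sim N(\bs\mu,\sigma^2\bs\Sigma)\quad\text{in }\R^d,
\]
where $\bs\Sigma$ is known and positive definite. We also observe an independent scale estimate $s>0$ such that the law of $s/\sigma$ is known. The case $s=\sigma$ is included. Fix $\alpha\in(0,1)$ and nonzero vectors $\b c_1,\dots,\b c_m$, which need not be linearly independent. The aim is to determine the signs of the $\b c_\ell'\bs\mu$. A declaration ``$\b c_\ell'\bs\mu>0$'' is \emph{false} if $\b c_\ell'\bs\mu\le0$, and likewise for the opposite sign. False declarations thus comprise both type I errors and errors of direction.

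Let $\mc L$ be the family of all intersections of the hyperplanes $\{\bs\nu:\b c_\ell'\bs\nu=0\}$, including $\R^d$. For $L\in\mc L$, let $\Pi_L\b U$ be the generalized least squares fit under $L$, that is, the projection of $\b U$ onto $L$ in the inner product given by $\bs\Sigma^{-1}$. We say that $L$ is \emph{accepted} if
\begin{equation}\label{eq:local}
\|\b U-\Pi_L\b U\|_L\le q_L\,s .
\end{equation}
Here $\|\cdot\|_L$ is any seminorm, and $q_L\ge0$ is such that \eqref{eq:local} has probability at least $1-\alpha$ when $\bs\mu\in L$. The tests for different $L$ may be unrelated. The space $\R^d$ is always accepted.

The closed test rejects $\b c_\ell'\bs\mu=0$ if no accepted $L$ lies in the corresponding hyperplane. We attach directions as follows.

\medskip\noindent
{\bf Agreement rule.} Declare $\b c_\ell'\bs\mu>0$ if $\b c_\ell'\Pi_L\b U>0$ for all accepted $L$. Declare $\b c_\ell'\bs\mu<0$ if $\b c_\ell'\Pi_L\b U<0$ for all accepted $L$.
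\medskip

For a sign pattern $\b e\in\{-1,0,1\}^m$, put
\[
L_{\b e}=\{\bs\nu:\b c_\ell'\bs\nu=0\text{ whenever }e_\ell=0\},\qquad
K_{\b e}=\{\bs\nu\in L_{\b e}:e_\ell\,\b c_\ell'\bs\nu\ge0\text{ for all }\ell\}.
\]

\begin{thm}\label{thm:main}
For every sign pattern $\b e$, every $\bs\mu\in K_{\b e}$ and every $\sigma>0$,
\begin{equation}\label{eq:main}
P\big(\text{there is an accepted }L\in\mc L\text{ with }L\subset L_{\b e}\text{ and }\Pi_L\b U\in K_{\b e}\big)\ge1-\alpha .
\end{equation}
Consequently, the agreement rule makes a false declaration with probability at most $\alpha$.
\end{thm}

The closure principle rests on the fact that the smallest true hypothesis is accepted with probability at least $1-\alpha$. The fit under that hypothesis may have wrong signs. Theorem~\ref{thm:main} shows that they can all be removed, with the same probability bound, by passing to another accepted hypothesis. That hypothesis is random and may be false.

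\subsection{All pairwise comparisons}

Let $\bs\Sigma=\diag(1/w_1,\dots,1/w_d)$ and $s^2\sim\sigma^2\chi^2_f/f$, and consider all differences $\mu_i-\mu_j$. In a one-way layout, $U_i$ is a group mean and $w_i=n_i$. The members of $\mc L$ correspond to the partitions $\pi$ of $\{1,\dots,d\}$. Put
\begin{equation}\label{eq:Q}
Q(\pi)=\sum_{B\in\pi}\sum_{i\in B}w_i(U_i-\bar U_B)^2,\qquad
\bar U_B=\frac{\sum_{i\in B}w_iU_i}{\sum_{i\in B}w_i}.
\end{equation}
The closed $F$-test accepts a partition with $|\pi|<d$ blocks if
\[
Q(\pi)\le(d-|\pi|)\,F_{d-|\pi|,f;1-\alpha}\,s^2 .
\]
It rejects $\mu_i=\mu_j$ if no accepted partition has $i$ and $j$ in one block. Known variance corresponds to $f=\infty$.

\begin{thm}\label{thm:F}
The agreement rule declares $\mu_i>\mu_j$ if and only if $U_i>U_j$ and the closed $F$-test rejects $\mu_i=\mu_j$. Hence, for all $d$, all positive weights, and all $f$, $\bs\mu$ and $\sigma$,
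\[
P\big(\text{the closed $F$-test rejects some pair with }U_i>U_j\text{ and }\mu_i\le\mu_j\big)\le\alpha .
\]
\end{thm}

For example, let $\b U=(0,3,9,12)'$ with known unit variances and $\alpha=0.05$. Joining the first two groups, or the last two, gives $Q=4.5>3.84$. Joining both pairs gives $Q=9>5.99$. Every other nontrivial partition has $Q\ge18>7.82$. By Theorem~\ref{thm:F} the complete ranking may be reported. Tukey's test, with critical difference $3.63$, leaves two pairs undecided.

\subsection{Maximum tests}

Return to general $\bs\Sigma$ and $\b c_\ell$. For every $L$ use the seminorm
\begin{equation}\label{eq:max}
\|\b r\|=\max_{\ell\le m}\frac{|\b c_\ell'\b r|}{(\b c_\ell'\bs\Sigma\b c_\ell)^{1/2}},
\end{equation}
and let $q_L$ be the exact $(1-\alpha)$-quantile in \eqref{eq:local}. The maximum runs over all contrasts of the residual, including those not constrained by $L$. Write $t_\ell=\b c_\ell'\b U/\{s(\b c_\ell'\bs\Sigma\b c_\ell)^{1/2}\}$, and let $\b R$ be the correlation matrix of the $\b c_\ell'\b U$.

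For a nonempty index set $J$, let $z_J$ be the $(1-\alpha)$-quantile of $\max_{\ell\in J}|t_\ell|$ under $\bs\mu=\b0$. The \emph{single-step} test compares each $|t_\ell|$ with $z_{\{1,\dots,m\}}$. The \emph{two-sided step-down} test starts with $J=\{1,\dots,m\}$. As long as the largest $|t_\ell|$ in $J$ exceeds $z_J$, it rejects that hypothesis and removes its index from $J$. Both tests report the sign of $t_\ell$ with each rejection.

\begin{thm}\label{thm:max}
Use the local tests based on \eqref{eq:max}.
\begin{itemize}
\item[a)] The agreement rule declares the sign of $t_\ell$ whenever $|t_\ell|>\max\{q_L:L\text{ accepted}\}$. Moreover, $q_L\le z_{\{1,\dots,m\}}$ for all $L$. The rule therefore makes every declaration of the single-step test.
\item[b)] Suppose that $\b R$ is invertible and that $\bs\Omega=\b R^{-1}$ satisfies
\begin{equation}\label{eq:dd}
\sum_{k\ne\ell}|\Omega_{\ell k}|\le\Omega_{\ell\ell}\qquad(\ell=1,\dots,m).
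\end{equation}
Then the agreement rule coincides with the two-sided step-down test. In particular, that test makes a false declaration with probability at most $\alpha$.
\end{itemize}
\end{thm}

For a hyperplane $L$, the value $q_L$ is the unadjusted two-sided quantile, so the threshold in a) can be much smaller than the single-step threshold. Under \eqref{eq:dd}, Holm's procedure also controls false declarations, since it rejects a subset of the hypotheses rejected by the step-down test.

\begin{cor}\label{cor:dunnett}
In a homoscedastic normal one-way layout, compare $m$ treatment groups of sizes $n_1,\dots,n_m$ with a control group of size $n_0$. Put $\rho_k=\{n_k/(n_0+n_k)\}^{1/2}$. The two-sided step-down Dunnett test makes a false declaration with probability at most $\alpha$ if
\begin{equation}\label{eq:balance}
\sum_{k=1}^m\frac{\rho_k(\max_\ell\rho_\ell-\rho_k)}{1-\rho_k^2}\le1 .
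\end{equation}
This condition holds for all $m$ and $n_0$ if $n_1=\dots=n_m$, and for all sample sizes if $m\le3$.
\end{cor}

\section{Inference for Concordance Effects}\label{sec:inf}

We now apply these procedures with $\b U=\sqrt N\,\wh{\b p}$, $s=1$ and an estimated matrix $\bs\Sigma$. If that matrix is undefined or singular, we accept all hypotheses and declare nothing.

\subsection{Merging stochastically ordered groups}

Compute $Q(\pi)$ from \eqref{eq:Q} with the weights $w_i=1/\wh D_{ii}$.
\begin{enumerate}
\item Accept $\pi$ if $Q(\pi)\le\chi^2_{d-|\pi|;1-\alpha}$, where $\chi^2_{0;1-\alpha}=0$.
\item Call a collection of groups \emph{mergeable} if it lies in one block of an accepted partition.
\item If $\{i,j\}$ is not mergeable, declare the group with the larger estimated effect \emph{superior} to the other.
\item Let $\wh k$ be the smallest number of blocks of an accepted partition.
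\end{enumerate}
Let $k$ be the number of distinct functions among $S_1,\dots,S_d$. Call a partition \emph{faithful} if it never separates groups with equal survival functions and its block means never reverse the true order. The latter means that $S_i\ge S_j$ implies $\bar U_{B(i)}\ge\bar U_{B(j)}$, where $B(i)$ is the block containing $i$.

\begin{thm}\label{thm:merge}
Let $\mc O_N$ consist of the members of $\mc M_N$ with stochastically ordered groups. Let $E_N$ be the event that all of the following hold:
\begin{itemize}
\item[(i)] whenever $i$ is declared superior to $j$, we have $S_i\ge S_j$ and $S_i\ne S_j$;
\item[(ii)] every collection of groups with a common survival function is mergeable;
\item[(iii)] $\wh k\le k$;
\item[(iv)] some accepted partition is faithful.
\end{itemize}
Then the following statements are true.
\begin{itemize}
\item[a)] $\displaystyle\liminf_{N\to\infty}\ \inf_{\mc O_N}P(E_N)\ge1-\alpha$.
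\item[b)] Along a sequence in $\mc O_N$ with fixed distributions, all unequal pairs are declared in the correct order with probability tending to one. The probability that the true partition is the unique accepted partition with $\wh k$ blocks tends to $1-\alpha$ if $k<d$, and to one if $k=d$. If $k=d-1$, the probability that (i) fails tends to $\alpha$.
\item[c)] Given $\wh{\b p}$ and $\wh{\b D}$, one can compute $\wh k$, or decide whether a given collection is mergeable, in $O(d^3)$ operations.
\end{itemize}
\end{thm}

Part a) requires no minimal gap between distinct effects and no condition on the rank of $\b V$. By b), its bound is sharp. The guarantee is simultaneous, so collections may be chosen after looking at the data. On $E_N$, the groups not declared inferior to any other include all the best groups. As with any test, being mergeable means that no difference has been established, not that the groups are known to be equal.

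\subsection{General factorial contrasts}

Let $\b c_1,\dots,\b c_m$ be nonzero and orthogonal to $\b1_d$. They may describe main effects or interactions. They may also comprise all differences $|A|^{-1}\sum_{i\in A}p_i-|B|^{-1}\sum_{i\in B}p_i$ between disjoint collections. In \eqref{eq:local}, use either the Wald norm $(\b r'\bs\Sigma^{-1}\b r)^{1/2}$ or the seminorm \eqref{eq:max}. In both cases, use the exact normal-theory quantiles at an estimate $\wh{\bs\Sigma}$.

\begin{thm}\label{thm:general}
The agreement rule for the signs of the $\b c_\ell'\b p$ satisfies
\[
\limsup_{N\to\infty}\ \sup P(\text{some declaration is false})\le\alpha
\]
in each of the following cases.
\begin{itemize}
\item[a)] We take $\wh{\bs\Sigma}=\wh{\b V}+\b1_d\b1_d'/d$. The supremum runs over the members of $\mc M_N$ with $\b c'\b V\b c\ge\varepsilon\,\b c'\b c$ for all $\b c\perp\b1_d$.
\item[b)] Every contrast is a difference $p_i-p_j$, and we take $\wh{\bs\Sigma}=\wh{\b D}$. The supremum runs over the members of $\mc M_N$ in which each of these pairs is comparable.
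\end{itemize}
\end{thm}

For fixed distributions satisfying the overlap condition of Lemma~\ref{lem:rank}, the eigenvalue bound in a) holds when $\varepsilon$ is small enough. By Theorem~\ref{thm:max}, the version based on \eqref{eq:max} makes every declaration of the corresponding single-step multiple contrast test; see \citet{KHB} for such tests with uncensored data. It is the ordinary step-down test whenever the estimated correlation matrix satisfies \eqref{eq:dd}.

\section{Discussion}\label{sec:dis}

For normal estimates and local tests of the form \eqref{eq:local}, a closed test can report a direction whenever all accepted fits agree on it. For the closed $F$-test of all pairs, and for step-down maximum tests under \eqref{eq:dd}, this requirement removes no rejection. Stochastic ordering gives concordance effects the local covariance structure of a one-way layout. This is why the problem raised by \citet{DP} has a solution that needs only chi-square quantiles.

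Some limitations remain. The survival results are asymptotic with $d$ fixed, and we have not studied their accuracy in small samples. Sums of squares can have low power for an isolated pair when $d$ is large; the maximum version in Theorem~\ref{thm:general}\,b) is then an alternative. Theorem~\ref{thm:main} also applies to closed range tests and to Dunnett tests that violate \eqref{eq:balance}. There, however, the agreement rule may withhold the direction of a rejected hypothesis. We have not decided whether these procedures control directional errors without this modification.

\appendix
\section*{Appendix}

\section{Proofs for Normal Estimates}

We use the following form of the inequality of \citet{Anderson}. If $\b W$ is a centered, possibly degenerate normal vector and $A=-A$ is closed and convex, then
\begin{equation}\label{eq:anderson}
\lambda\longmapsto P(\lambda\b x+\b W\in A)\quad\text{is nonincreasing on $[0,\infty)$ for every $\b x$.}
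\end{equation}
Indeed, write $\b W$ as a linear image of a standard normal vector. The function $\b x\mapsto P(\b x+\b W\in A)$ is then a marginal of a log-concave function and hence log-concave \citep{Prekopa}. It is also even, which gives \eqref{eq:anderson}.

\subsection*{Proof of Theorem~\ref{thm:main}}

After rescaling and a linear change of coordinates, we may assume that $\sigma=1$ and $\b U=\bs\mu+\b Z$, where $\b Z$ is standard normal and independent of $s$. All projections are then orthogonal.

We need three standard facts about the nonempty faces of the polyhedral cone $K_{\b e}$, among which we count $K_{\b e}$ itself. A face of a face is a face. The relative boundary of a face is the union of its proper faces, which have smaller dimension. The span of a face is the intersection of those defining hyperplanes that contain it; it therefore belongs to $\mc L$ and lies in $L_{\b e}$.

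For a face $F$, write $\Pi_F$, $\|\cdot\|_F$ and $q_F$ for the objects attached to its span, and put
\[
E_F=\{\|\b U-\Pi_F\b U\|_F\le q_Fs,\ \ \Pi_F\b U\in F\}.
\]
Each $E_F$ implies the event in \eqref{eq:main}. For a face $K$ and $\b x\in\operatorname{span}K$, define
\begin{align*}
a_{K,F}(\b x)&=P\big(\|(I-\Pi_F)(\b x+\b Z-\Pi_K\b Z)\|_F\le q_Fs\big),\\
g_K(\b x)&=\max_{F\text{ a face of }K}\ 1\{\Pi_F\b x\in F\}\,a_{K,F}(\b x),\\
h_K(\b x)&=E\,g_K(\b x+\Pi_K\b Z).
\end{align*}
Suppose that $\bs\mu\in K$. Then $\b U-\Pi_K\b U=\b Z-\Pi_K\b Z$, and this vector together with $s$ is independent of $\Pi_K\b U$. Also, $\Pi_F\b U=\Pi_F\Pi_K\b U$ for every face $F$ of $K$. Hence
\begin{equation}\label{eq:cond}
h_K(\bs\mu)=E\max_{F\text{ a face of }K}P(E_F\mid\Pi_K\b U)\le P\Big(\bigcup_{F\text{ a face of }K}E_F\Big).
\end{equation}
It thus suffices to show that $h_K\ge1-\alpha$ on $K$ for every face $K$. We first establish three properties.

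\smallskip\noindent
(P1) \emph{If $\b x\in K$, then $g_K(\b x)\ge1-\alpha$.} Take $F=K$ in the maximum. The indicator equals one, and $a_{K,K}(\b x)=P(\|\b Z-\Pi_K\b Z\|_K\le q_Ks)\ge1-\alpha$.

\smallskip\noindent
(P2) \emph{If $\b x\in\operatorname{span}K$ and $\lambda\ge1$, then $g_K(\lambda\b x)\le g_K(\b x)$.} The indicators do not change, because each $F$ is a cone. Given $s$, the set $\{\b y:\|(I-\Pi_F)\b y\|_F\le q_Fs\}$ is symmetric and convex. By \eqref{eq:anderson} and integration over $s$, we have $a_{K,F}(\lambda\b x)\le a_{K,F}(\b x)$.

\smallskip\noindent
(P3) \emph{If $K'$ is a face of $K$ and $\bs\mu\in K'$, then $h_K(\bs\mu)\ge h_{K'}(\bs\mu)$.} The vector $\Pi_{K'}\b U$ is a function of $\Pi_K\b U$. For every face $F'$ of $K'$, the tower property gives
\[
E\Big\{\max_{F\text{ a face of }K}P(E_F\mid\Pi_K\b U)\Bigm|\Pi_{K'}\b U\Big\}\ge P(E_{F'}\mid\Pi_{K'}\b U).
\]
Maximize over $F'$, take expectations and use the equality in \eqref{eq:cond}.

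\smallskip
We now argue by induction on the dimension of $K$. If $K$ has no proper face, it is a linear space and (P1) gives the claim. Otherwise, the induction hypothesis and (P3) show that
\begin{equation}\label{eq:boundary}
h_K\ge1-\alpha\quad\text{on the relative boundary $\partial K$.}
\end{equation}
Fix $\bs\mu\in K$. Let $(\b X_u)_{u\ge0}$ be a standard Brownian motion in $\operatorname{span}K$ started at $\bs\mu$, with filtration $(\mc F_u)$. Then $h_K(\bs\mu)=E\,g_K(\b X_1)$. Put
\[
\zeta=\inf\{u\ge0:\b X_u\in\partial K\}.
\]
On $\{\zeta\ge1\}$ we have $\b X_1\in K$, so $g_K(\b X_1)\ge1-\alpha$ by (P1).

For $\b x\in\partial K$ and $u<1$, property (P2) yields
\[
E\,g_K\big(\b x+\sqrt{1-u}\;\Pi_K\b Z\big)\ \ge\ E\,g_K\Big(\frac{\b x}{\sqrt{1-u}}+\Pi_K\b Z\Big)=h_K\Big(\frac{\b x}{\sqrt{1-u}}\Big)\ \ge\ 1-\alpha .
\]
The last step uses \eqref{eq:boundary} and the invariance of $\partial K$ under positive scaling. By the strong Markov property, the left-hand side evaluated at $(\b x,u)=(\b X_\zeta,\zeta)$ equals $E\{g_K(\b X_1)\mid\mc F_\zeta\}$ on $\{\zeta<1\}$. Combining the two cases gives $h_K(\bs\mu)\ge1-\alpha$. This completes the induction and proves \eqref{eq:main}.

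Finally, let $\b e$ be the true sign pattern of $\bs\mu$. If an accepted fit lies in $K_{\b e}$, then each of its nonzero contrasts has the true sign. Every declaration of the agreement rule is then correct. \qed

\subsection*{Proof of Theorem~\ref{thm:F}}

Suppose that the agreement rule declares $\mu_i>\mu_j$. The partition into singletons is accepted, so $U_i>U_j$. No accepted partition joins $i$ and $j$, since it would give them equal fitted values.

Conversely, suppose that $U_i>U_j$ and that the rule does not declare $\mu_i>\mu_j$. Then some accepted $\pi$ has blocks $A\ni i$ and $B\ni j$ with $\bar U_A\le\bar U_B$. We show that some accepted partition joins $i$ and $j$. This is clear if $A=B$. Otherwise put $b=(\bar U_A+\bar U_B)/2$. Since $U_i>U_j$, at least one of $U_i\ge b$ and $U_j\le b$ holds.

If $U_i\ge b$, then $(U_i-\bar U_B)^2\le(U_i-\bar U_A)^2$, and we move $i$ to $B$. Otherwise $(U_j-\bar U_A)^2\le(U_j-\bar U_B)^2$, and we move $j$ to $A$. Discard a block if it has become empty, and call the new partition $\pi'$. The move does not increase the weighted sum of squares about the old block means. Recomputing the means does not increase it either. Thus
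\[
Q(\pi')\le Q(\pi),\qquad|\pi'|\le|\pi| .
\]
The critical value $rF_{r,f;1-\alpha}$ is a quantile of $\chi_r^2/(\chi_f^2/f)$, so it increases with $r$; for $r=0$ it is taken to be zero. Hence $\pi'$ is accepted, and the closed test does not reject $\mu_i=\mu_j$.

The error bound follows from Theorem~\ref{thm:main} with the norm $(\sum_iw_ir_i^2)^{1/2}$. \qed

\subsection*{Proof of Theorem~\ref{thm:max}}

a) Under an accepted $L$, the standardized fitted value of contrast $\ell$ differs from $t_\ell$ by at most $q_L$. This proves the first claim. Under $\bs\mu=\b0$, the vectors $\b U-\Pi_L\b U$ and $\Pi_L\b U$ are independent. Conditioning on $\Pi_L\b U$ and $s$ and applying \eqref{eq:anderson} gives
\[
P(\|\b U\|\le qs)\le P(\|\b U-\Pi_L\b U\|\le qs)\qquad(q\ge0).
\]
Therefore $q_L\le z_{\{1,\dots,m\}}$.

b) The contrasts are linearly independent, so the members of $\mc L$ correspond to the sets $J$ of constrained indices. For $J\ne\emptyset$, the standardized contrasts of the residual form the vector $\b r=\b R_{\cdot J}\b R_{JJ}^{-1}\b t_J$. It is the unique solution of
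\[
\b r_J=\b t_J,\qquad(\bs\Omega\b r)_\ell=0\quad(\ell\notin J).
\]
We claim that
\begin{equation}\label{eq:maxprinciple}
\max_{\ell\le m}|r_\ell|=\max_{\ell\in J}|t_\ell| .
\end{equation}
Replace $\bs\Omega$ in the linear system by $\bs\Omega+\eta\b I$ with $\eta>0$. If the solution had a positive maximal modulus at some $\ell\notin J$, then \eqref{eq:dd} would give $(\Omega_{\ell\ell}+\eta)|r_\ell|\le\Omega_{\ell\ell}|r_\ell|$, which is impossible. The solution is continuous in $\eta$ at zero, and \eqref{eq:maxprinciple} follows.

The local test of $J$ therefore accepts if and only if $\max_{\ell\in J}|t_\ell|\le z_J$. Since $z_J$ is nondecreasing in $J$, the closure of these tests is the step-down test. As in the previous proof, every declaration of the agreement rule is a rejection by the closed test and has the sign of $t_\ell$.

Conversely, suppose that the closed test rejects hypothesis $\ell$ and, say, $t_\ell>0$. Assume that some accepted $J$ has fitted value $t_\ell-r_\ell\le0$. Then $J\ne\emptyset$, and \eqref{eq:maxprinciple} gives
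\[
0<t_\ell\le r_\ell\le\max_{j\in J}|t_j|\le z_J\le z_{J\cup\{\ell\}} .
\]
So $J\cup\{\ell\}$ is accepted, a contradiction. The two procedures coincide, and Theorem~\ref{thm:main} gives the error bound. \qed

\subsection*{Proof of Corollary~\ref{cor:dunnett}}

Here $\b R=\diag(1-\rho_k^2)+\bs\rho\bs\rho'$. With $b_k=\rho_k/(1-\rho_k^2)$,
\[
\bs\Omega=\diag\Big(\frac1{1-\rho_k^2}\Big)-\frac{\b b\b b'}{1+\bs\rho'\b b}.
\]
The off-diagonal entries are negative, so \eqref{eq:dd} says that all row sums are nonnegative. For row $\ell$ this reads $\rho_\ell\sum_kb_k\le1+\sum_k\rho_kb_k$. The largest $\rho_\ell$ gives \eqref{eq:balance}. For equal treatment groups, every summand in \eqref{eq:balance} vanishes. In general one summand vanishes, and each of the others is at most $\rho_k/(1+\rho_k)<1/2$. This covers $m\le3$. \qed

\section{Proofs for Concordance Effects}

\subsection*{Proof of Lemma~\ref{lem:clt}}

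We use standard counting process arguments \citep{ABGK} and keep track of uniformity. Consider one group and drop its index. Let $M=\sum_kM_k$ be the sum of the individual counting process martingales on $[0,\tau)$, so that $\mathrm d\langle M\rangle=Y(1-\Delta\Lambda)\d\Lambda$. By \eqref{eq:class}, $\Lambda(\tau-)\le1/\varepsilon$ and $P\{Y(\tau)=0\}\le(1-\varepsilon)^n$. Since $Y(t)$ is binomial, we also have
\begin{equation}\label{eq:binom}
E\big[1\{Y(t)>0\}/Y(t)\big]\le2E\big[1/\{Y(t)+1\}\big]\le2/(n\varepsilon).
\end{equation}
On $\{Y(\tau)>0\}$ we have $\wh\Lambda-\Lambda=\int Y^{-1}\d M$ and $(\wh S-S)/S=-\int\wh S_-(SY)^{-1}\d M$. Doob's inequality and \eqref{eq:binom} show that $\wh\Lambda-\Lambda$ and $\wh S-S$ are $O_p(N^{-1/2})$ in supremum norm on $[0,\tau)$, uniformly over $\mc M_N$. The same holds for $Y/n-S_-G_-$ by the Dvoretzky--Kiefer--Wolfowitz inequality.

\smallskip\noindent
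\emph{Linear functionals.} For bounded $\varphi$, put $\gamma(t)=E\{\varphi(T)\mid T>t\}$. Then $\mathrm d\gamma=-A\varphi\d\Lambda$, $\gamma(0)=\int\varphi\d F$ and $\gamma(\tau-)=\varphi(\tau)$. The product rule gives $\varphi\d\wh F+\mathrm d(\wh S\gamma)=\wh S_-A\varphi\d(\wh\Lambda-\Lambda)$. Integrating,
\begin{equation}\label{eq:duhamel}
\int\varphi\d(\wh F-F)=\int_{[0,\tau)}A\varphi\,\wh S_-\d(\wh\Lambda-\Lambda).
\end{equation}
Applied to a single uncensored observation, this identity yields
\[
\var\varphi(T)=\int_{[0,\tau)}(A\varphi)^2S_-(1-\Delta\Lambda)\d\Lambda .
\]
As $S_-(1-\Delta\Lambda)=S$, it follows that
\begin{equation}\label{eq:sandwich}
\var\varphi(T)\le v(\varphi,\varphi)\le\varepsilon^{-1}\var\varphi(T).
\end{equation}
In particular $\b V$ and $\b D$ are uniformly bounded, which gives the claim about subsequences.

On $\{Y(\tau)>0\}$, the right-hand side of \eqref{eq:duhamel} equals $I(\varphi)=\int A\varphi\,\wh S_-1\{Y>0\}Y^{-1}\d M$. By \eqref{eq:binom} and $S_-\ge\varepsilon$,
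\begin{equation}\label{eq:second}
E\,I(\varphi)^2\le\frac{2\var\varphi(T)}{n\varepsilon^2}.
\end{equation}
Moreover, $n\wh S_-/Y-1/G_-\to0$ uniformly in probability. For uniformly bounded deterministic $\varphi$, which may depend on $N$, Lenglart's inequality therefore gives
\begin{equation}\label{eq:linear}
\sqrt n\int\varphi\d(\wh F-F)=\frac1{\sqrt n}\sum_{k=1}^n\int_{[0,\tau)}\frac{A\varphi}{G_-}\d M_k+o_p(1).
\end{equation}
The summands are independent, centered and uniformly bounded, and their covariance form is $v$.

\smallskip\noindent
\emph{Part a).} Integration by parts gives
\begin{equation}\label{eq:expansion}
\wh p_i-p_i=\sum_{j=1}^d\int\varphi_{ij}\d(\wh F_j-F_j)+\frac1d\sum_{j=1}^d\int(\wh S_i-S_i)^\pm\d(\wh F_j-F_j).
\end{equation}
In the second sum, the term $j=i$ vanishes, because $2f^\pm\d f=\mathrm d(f^2)$ and $f=\wh S_i-S_i$ is zero at $0$ and $\tau$. For $j\ne i$, condition on sample $i$ and apply \eqref{eq:second}; the term is $O_p(N^{-1})$. Asymptotic normality now follows from \eqref{eq:linear} and the Lindeberg theorem.

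The integrands that define $\b V$ and $\b D$ are uniformly bounded and have uniformly bounded variation. For such functions, integrals against $\wh F_j-F_j$ or $\wh\Lambda_j-\Lambda_j$ over intervals are bounded by a constant times the supremum norm of the integrator. It follows first that the estimated integrands are uniformly consistent, and then that $\wh{\b V}-\b V$ and $\wh{\b D}-\b D$ tend to zero in probability.

Nondecreasing functions of one random variable have nonnegative covariance. By \eqref{eq:sandwich} and the variance formula for the mid-distribution function,
\[
D_{ii}\ge\var\bar F^\pm(T_{i1})\ge\frac{\var F_i^\pm(T_{i1})}{d^2}=\frac{1-\sum_t\{\Delta F_i(t)\}^3}{12d^2}\ge\frac{\varepsilon}{12d^2}.
\]

\smallskip\noindent
\emph{Part b).} Put $Z_{Ni}=\sqrt N\int\bar F^\pm\d(\wh F_i-F_i)$. By \eqref{eq:linear} and independence of the samples, $\b Z_N\oDo N(\b0,\b D_0)$. By \eqref{eq:expansion}, the remainder in b) equals
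\[
\frac{\sqrt N}d\sum_{l=1}^d\int(S_i-S_j)^\pm\d(\wh F_l-F_l)+o_p(1).
\]
For a comparable pair, $S_i-S_j$ has constant sign. Hence
\[
\int\{(S_i-S_j)^\pm\}^2\d F_l\le d\int|(S_i-S_j)^\pm|\d\bar F=d\,|p_i-p_j|\longrightarrow0 ,
\]
and the remainder is $o_p(1)$ by \eqref{eq:second}.

\smallskip\noindent
\emph{Part c).} Let $f=S_i-S_j\ge0$. Then $p_i-p_j=\int f^\pm\d\bar F\ge0$. In case of equality, $f^\pm=0$ almost everywhere for $\bar F$, and so also for $F_i$ and $F_j$. Thus $f(t)^2=2\int_{(0,t]}f^\pm\d f=0$ for all $t$. \qed

\subsection*{Proof of Lemma~\ref{lem:rank}}

Since $\sum_i\varphi_{ij}=1$, we have $\b V\b1_d=\b0$. Suppose that $\b c'\b V\b c=0$ and put $\Psi=d^{-1}\sum_ic_iS_i^\pm$. By \eqref{eq:sandwich}, $c_j\bar F^\pm+\Psi$ is $F_j$-almost surely constant for every $j$.

For a linked pair $i,j$, normalize the minimum of the two measures to a distribution $H$. By subtraction, $(c_i-c_j)\bar F^\pm$ is $H$-almost surely constant. But $\bar F^\pm$ is the sum of a positive multiple of $H^\pm$ and a nondecreasing function. Since $H$ is not a point mass, $\bar F^\pm$ has positive variance under $H$. Hence $c_i=c_j$. By connectedness, $\b c$ is a multiple of $\b1_d$. \qed

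\subsection*{Proof of Theorem~\ref{thm:general}}

Let $\mc A_N$ be the event in \eqref{eq:main}, computed from $\b U_N=\sqrt N\,\wh{\b p}$ and $\wh{\bs\Sigma}$, with $\b e$ the sign pattern of $\b p$. No declaration is false on $\mc A_N$. We prove that, in both cases,
\begin{equation}\label{eq:transfer}
\liminf_{N\to\infty}\ \inf P(\mc A_N)\ge1-\alpha .
\end{equation}
Take a sequence of models along which $P(\mc A_N)$ tends to the left-hand side. Passing to a subsequence, we may assume that $\b e$ is constant, that $\b V$ and $\b D$ converge, and that each $\sqrt N\,\b c_\ell'\b p$ converges in $[-\infty,\infty]$.

Let $I$ be the set of indices with a finite limit. It contains all $\ell$ with $e_\ell=0$. The range of a linear map on $\R^d$ is closed, so there is a vector $\bs\mu$ with $\b c_\ell'\bs\mu=\lim\sqrt N\,\b c_\ell'\b p$ for all $\ell\in I$. This vector lies in the cone defined by the signs $(e_\ell)_{\ell\in I}$. By Lemma~\ref{lem:clt}, $\wh{\bs\Sigma}$ converges in probability to a positive definite matrix $\bs\Sigma$, and
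\begin{equation}\label{eq:near}
(\b c_\ell'\b U_N)_{\ell\in I}\oDo(\b c_\ell'\b U)_{\ell\in I},\qquad\b U\sim N(\bs\mu,\bs\Sigma).
\end{equation}
In case a) this uses $\b c_\ell\perp\b1_d$. In case b) it uses part b) of the lemma, which applies because $\b c_\ell'\b p\to0$ for $\ell\in I$.

Let $\mc L_I$ consist of those intersections of hyperplanes indexed by $I$ that lie in $L_{\b e}$. For $L\in\mc L_I$ other than $\R^d$, let the rows of $\b C_L$ be linearly independent contrasts from $I$ that define $L$. The residual is
\[
\b r_L=\b U-\Pi_L\b U=\bs\Sigma\b C_L'(\b C_L\bs\Sigma\b C_L')^{-1}\b C_L\b U .
\]
It is a continuous function of $\bs\Sigma$ and the contrasts in \eqref{eq:near}. The quantile $q_L$ is positive and continuous in $\bs\Sigma$. Indeed, the null distribution of the local statistic depends continuously on $\bs\Sigma$, and its distribution function is continuous and strictly increasing on $[0,\infty)$, starting from zero. For $L=\R^d$ put $\b r_L=\b0$.

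Consider the event that some $L\in\mc L_I$ satisfies both of the following conditions:
\begin{itemize}
\item $L=\R^d$ or $\|\b r_L\|_L<q_L$;
\item $e_\ell\,\b c_\ell'(\b U-\b r_L)>0$ for all $\ell\in I$ such that $\b c_\ell$ does not vanish on $L$.
\end{itemize}
This is an open condition on $\bs\Sigma$ and the contrasts in \eqref{eq:near}. Under the normal limit, equality in any of these inequalities has probability zero. Theorem~\ref{thm:main}, applied to the subfamily $I$ with the same seminorms, shows that the event has probability at least $1-\alpha$. (If $I$ is empty, the event is certain.) By the portmanteau theorem, the corresponding event for $(\b U_N,\wh{\bs\Sigma})$ has lower limiting probability at least $1-\alpha$.

It remains to treat $\ell\notin I$. For every $L\in\mc L_I$ the empirical residual is $O_p(1)$, so the fitted value of contrast $\ell$ equals $\sqrt N\,\b c_\ell'\b p+O_p(1)$. It has the sign $e_\ell$ with probability tending to one. There are finitely many $L$ and $\ell$, and \eqref{eq:transfer} follows. \qed

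\subsection*{Proof of Theorem~\ref{thm:merge}}

a) Apply \eqref{eq:transfer} in case b), with all pairwise contrasts and the Wald norm. By Lemma~\ref{lem:clt}\,c), the sign pattern of $\b p$ describes the stochastic order, including its ties. On $\mc A_N$, therefore, some accepted partition is faithful, which is (iv). This partition keeps equal groups together and so has at most $k$ blocks. This gives (ii) and (iii). The equivalence in Theorem~\ref{thm:F} is deterministic and holds for estimated weights too. Step 3 of the algorithm is thus the agreement rule. On $\mc A_N$, declaring $i$ superior to $j$ then implies $p_i>p_j$, and (i) follows.

b) If a partition joins two groups with different survival functions, then $Q(\pi)\oPo\infty$ by Lemma~\ref{lem:clt}. With probability tending to one, all accepted partitions therefore refine the true partition $\pi_0$. Together with the consistency of $\wh{\b p}$, this proves the first claim.

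On that event, $\pi_0$ is the unique accepted partition with $\wh k$ blocks if and only if it is accepted. This is always so if $k=d$. If $k<d$, Lemma~\ref{lem:clt} gives $Q(\pi_0)\oDo\chi^2_{d-k}$ along every subsequence on which $\b V$ and $\b D$ converge, and hence along the whole sequence. If $k=d-1$, then on the same event the one equal pair is separated exactly when $\pi_0$ is rejected.

c) Given a collection $A$, replace its members by one point $\bar U_A$ with weight $\sum_{i\in A}w_i$. Partitions that keep $A$ together correspond to partitions of the reduced point set with the same number of blocks. Their sums of squares differ by the constant $Q_A=\sum_{i\in A}w_i(U_i-\bar U_A)^2$.

Let $W_j$ be the smallest sum of squares of the reduced points with at most $j$ blocks. The critical values increase as the number of blocks falls. Hence $A$ is mergeable if and only if $Q_A+W_j\le\chi^2_{d-j;1-\alpha}$ for some $j\le d-|A|+1$.

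Assigning each point to its nearest block mean shows that $W_j$ is attained by blocks that are consecutive in the sorted order \citep{Fisher}. Let $W_j(b)$ be the minimum for the first $b$ sorted points, and let $Q(a,b)$ be the sum of squares of the single block $a,\dots,b$. Then
\[
W_j(b)=\min_{0\le a<b}\{W_{j-1}(a)+Q(a+1,b)\},\qquad W_j(0)=0,\qquad W_0(b)=\infty\quad(b>0).
\]
This recursion takes $O(d^3)$ operations. Applied to the unreduced points, it gives $\wh k$. \qed

\end{document}
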